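# Too Many Lakes for Any Number of Lions

Claude

*Autonomous unpublished manuscript*

## Abstract

Three lions catch an equally fast man in a bounded region with finitely many rectifiable lakes. How far does this extend to infinitely many lakes? We find the growth rate at which every bound on the number of lions breaks down. Let $N(r)$ be the number of geodesic balls of radius $r$ needed to cover the region.

For every non-increasing $F\ge 1$ with $\int_0^1\log F(r)\,dr=\infty$, we construct a compact region with polygonal lakes and $N(r)=O(F(r)/r^2)$ in which the man, from a suitable starting point, escapes any finite number of lions. This is sharp: if $\int_0^\infty\log N(r)\,dr$ is finite, then four lions catch him in time at most a constant times this integral, in any compact planar geodesic space. For each fixed number $k\geq4$ of lions, this time bound is optimal in the worst case up to a constant factor.

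The proof also shows that four cops catch a robber in $O(D\log n)$ rounds on every connected planar graph with $n$ vertices and diameter $D$.

## 1 Introduction

Rado asked whether a lion can catch an equally fast man in a circular arena. Besicovitch showed that it cannot: the man survives by running along shorter and shorter segments whose lengths have a divergent sum [12]. Two lions do win in the circular arena [8], and Littlewood asked what happens when the arena contains lakes.

The corresponding game on graphs is that of cops and robber. Aigner and Fromme [2] proved that three cops win on every finite connected planar graph, using the fact that one cop can guard a shortest path. Bhadauria et al. [4] carried this over to a turn-based game in polygonal regions, and Beveridge and Cai [3] to regions with piecewise analytic boundary. In continuous time, Abrahamsen, Holm, Rotenberg and Wulff-Nilsen [1] proved that three lions win when there are finitely many rectifiable lakes. Their strategy disposes of the lakes one at a time. They ask about infinitely many lakes, and propose to assume that the total length of the boundaries is finite, so that the lions are not infinitely far from the man.

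Pursuit has also been studied in general compact geodesic spaces. In a turn-based model, Mohar [13] showed that three cops come arbitrarily close to the robber on every surface of genus zero. There is a compact subset of Hilbert space in which no finite number of cops achieves capture [10, 13], and Georgakopoulos [9] built spaces in which no finite number even comes arbitrarily close. These examples are not planar.

We show that in the plane the dividing line is given by the *entropy integral*
$$I(X)=\int_0^\infty\log N_X(r)\,dr,$$
where $N_X(r)$ is the number of geodesic balls of radius $r$ needed to cover $X$. Fix a non-increasing function $F\colon(0,1]\to[1,\infty)$ and consider all compact regions $R$ with finite geodesic distances and $N_R(r)=O(F(r)/r^2)$. The factor $r^{-2}$ accounts for the area and does not affect convergence.

- If $\int_0^1\log F<\infty$, then four lions win in every one of these regions (Section 2).
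- If $\int_0^1\log F=\infty$, then in one of them the man escapes any finite number of lions (Section 3). Its exterior boundary and the boundaries of its lakes are pairwise disjoint simple polygons.

For example, four lions suffice if $\log N_R(r)=O(r^{-1}\log^{-1-\varepsilon}(1/r))$ as $r\to0$ for some $\varepsilon>0$, whereas for $\varepsilon=0$ no finite number need suffice. We do not address whether three lions can replace four.

The lions' strategy comes from a bound on the capture time in planar graphs. Bonato et al. [6] showed that three cops need at most $(D+1)n$ rounds, and that $12\sqrt n$ cops need $O(D\log n)$ rounds. We obtain the latter bound with four cops.

### 1.1 Definitions

We use the model of Bollobás, Leader and Walters [5], as in [1]. The players follow 1-Lipschitz paths. A *strategy* assigns paths to the opponent's paths in such a way that the positions at time $t$ depend only on the opponent's paths up to time $t$. The lions win if one of them ever coincides with the man. A strategy is *locally finite* if the opponent's paths up to time $t$ determine the response for some positive time beyond $t$. If one side has a winning strategy, the other has no locally finite winning strategy [5].

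A metric space is *geodesic* if any two points are joined by a path whose length is their distance, and *planar* if it is homeomorphic to a subset of the plane. A compact region $R\subset\mathbb R^2$ carries the geodesic distance $d$, the infimum of the lengths of paths in $R$. Its *lakes* are the bounded components of $\mathbb R^2\setminus R$. If $d$ is finite, then $(R,d)$ is complete. If also $N_R(r)<\infty$ for all $r>0$, then $(R,d)$ is compact, and hence geodesic and homeomorphic to $R$.

Balls are closed, logarithms are binary, and the constants in our proofs are absolute. Since $N_X(r)\ge2$ for $r<\operatorname{diam}(X)/2$, we have $\operatorname{diam}X\le 2I(X)$.

In a *round* of cops and robber, first the robber and then every cop stays put or moves to an adjacent vertex. For a connected graph $G$, we define $N_G$ and $I(G)$ using the graph distance on its vertices. If $G$ has $n\geq 2$ vertices and diameter $D$, then $\log n\le I(G)\le D\log n$.

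## 2 Sufficiency of Four Lions

In this section we prove the following two results.

**Theorem 1.** *Let $X$ be a compact planar geodesic space with $I(X)<\infty$. From any starting positions, four lions can catch the man within time $O(I(X))$.*

**Theorem 2.** *Let $G$ be a finite connected planar graph. From any starting positions, four cops can catch the robber within $O(I(G))$ rounds.*

The cops keep the robber in a triangle bounded by three guarded shortest paths. At scale $\delta$, they mark a $\delta$-net and repeatedly remove a constant fraction of the marks from the triangle, each time in $O(\delta)$ rounds. A triangle with at most one mark is thin, and a thin triangle can be made short. Thus scale $\delta$ costs $O(\delta(1+\log N(\delta)))$ rounds, and summing over the scales gives the entropy integral.

### 2.1 Filling the faces

We first remove large faces by capping them with cones. Similar caps appear in [9], but we must also control their covering numbers.

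**Lemma 3.** *Every connected bipartite plane graph $G$ with $n\ge2$ vertices is a subgraph of a connected bipartite plane multigraph $H$ such that*

1. *every face of $H$ has length at most 8, and the two sides of an edge of $G$ lie in different faces of $H$;*
2. *$d_H=d_G$ on the vertices of $G$;*
3. *$I(H)=O(I(G))$.*

*Proof.* Let $N=N_G$ and $D=\operatorname{diam}G$. For each power of two $\rho\ge1$, order the centres of a covering by $N(\rho)$ balls of radius $\rho$, and assign every vertex to the first of its nearest centres. The resulting classes, called *$\rho$-districts*, are connected and have diameter at most $2\rho$ in $G$.

Consider a face, and regard its boundary walk as a cycle $C$. Delete one edge of $C$ and split the remaining path into *runs*, the maximal subpaths within one $\rho$-district. By planarity, two districts cannot alternate in the pattern $a,b,a,b$ along $C$. The Davenport–Schinzel bound of order two therefore gives fewer than $2N(\rho)$ runs.

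Let $E_\rho$ consist of the edges of $C$ that lie in no run, together with the first $2\rho$ edges of each run (all of them if the run is shorter). Then $|E_\rho|\le6\rho N(\rho)$. Moreover,
$$\text{a path in $C$ with $\kappa$ edges in $E_\rho$ has ends at distance at most $\kappa+4\rho$ in $G$.}\tag{1}$$
Indeed, a run traversed completely contributes at least the distance between its ends to $\kappa$, and at most two runs are traversed partly.

Let $h$ be the largest distance in $G$ between vertices of $C$. We draw nested cycles $C_0=C,C_1,\dots,C_h$ in the face.

- $C_h$ is a single vertex.
- If $h>1$, then $C_1$ is a copy of $C$.
- For $2\le t<h$, the cycle $C_t$ arises from $C$ by contracting all edges outside $\bigcup_{t/4<\rho\le D}E_\rho$. It has at most $12DN(t/4)$ vertices.

Each cycle is a contraction of the previous one, and we join each vertex of $C_t$ to its image in $C_{t+1}$. Doing this in every face gives a graph $H_0$ with $O(n^2)$ vertices and edges. Its faces have length at most 4, and each contains at most one side of an edge of $G$.

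Consider a path between vertices $x,y$ of $C$ that runs inside the face and reaches $C_t$ but not $C_{t+1}$. It has at least $2t$ edges between cycles, and its other edges project to a walk in $C_t$. For $2\le t<h$, apply (1) with $\rho\in(t/4,t/2]$: this walk has length at least $d_G(x,y)-2t$. The same bound is clear for $t=1$ and $t=h$. Hence no distance in $G$ is shortened.

Now let $8\le r\le D$ be an integer. The vertices of all cycles $C_t$ with $t\le r$ are covered by $N(r)$ balls of radius $2r$. Choose $\rho\in(r/16,r/8]$. A face with $h>r$ meets at least three $\rho$-districts. Three districts share at most two faces, since $K_{3,3}$ is not planar. So there are at most $N(r/16)^3$ such faces. In each, every remaining vertex is within distance $r$ of one of the at most $D/r$ cycles $C_r,C_{2r},\dots$. Covering these cycles by balls of radius $r$ gives
$$N_{H_0}(2r)\le14\,(D/r)^2N(r/16)^4 .$$
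Also $N_{H_0}(2D)=1$, and $N_{H_0}=O(n^2)$ everywhere. Summing over $r$, we get $I(H_0)=O(I(G)+D+\log n)=O(I(G))$.

Finally, extend a proper 2-colouring of $G$ arbitrarily to $H_0$, and subdivide every monochromatic edge once. The resulting graph $H$ is bipartite and has $O(n^2)$ vertices. Face lengths at most double, no distance decreases, and $N_H(2r+1)\le N_{H_0}(r)$. ∎

### 2.2 Pens and guards

Fix $G$ and $H$ as in Lemma 3. The players move in $G$, and $H$ serves only for planning. To avoid degenerate regions, we use the cross-metric model of [7].

Draw $H$ and its dual $H^*$ on the sphere. We call the faces of $H^*$ *cells* and identify them with the vertices of $H$. We call the vertices of $H^*$ *nodes*; their degrees are at most 8. All curves avoid the nodes, end in cells, and cross $H^*$ transversally finitely many times. The *length* $|Q|$ of a curve $Q$ is its number of crossings.

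For a closed disc $\Delta$ bounded by such a curve, let $d_\Delta(x,y)$ be the least length of a curve from $x$ to $y$ in $\Delta$. A shortest curve can be taken to be a simple arc that meets $\partial\Delta$ at most at its ends. Since $H$ is bipartite, $d_\Delta(a,\cdot)$ changes by exactly one across each edge of $H^*$.

The *perimeter* of $\Delta$ is $|\partial\Delta|$, and its *depth* is $\max_x d_\Delta(x,\partial\Delta)$. A disc of perimeter $\ell$ and depth $\lambda$ has diameter at most $\ell+2\lambda$. On passing to a smaller disc, the depth does not increase, and a shortest curve contained in the smaller disc remains shortest. The robber is *inside* $\Delta$ if his cell lies in the interior of $\Delta$.

We adapt the guarding strategy of Aigner and Fromme [2]. Let $Q$ be a shortest curve in $\Delta$, starting at $q$. Since $d_H=d_G$ on $G$, there is a walk $\gamma(0),\gamma(1),\dots$ in $G$, with pauses allowed, such that
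$$\gamma(d_\Delta(q,x))=v\quad\text{whenever $x\in Q$ lies in the cell of a vertex $v$ of $G$.}$$
We take $\gamma$ constant before the first and after the last of these prescribed values. A cop *guards* $Q$ if he ends each round at $\gamma(d_\Delta(q,u))$, where $u$ is the robber's cell. If $Q$ meets no cell of $G$, the cop need not do anything.

While the robber is inside $\Delta$, the index $d_\Delta(q,u)$ changes by at most one per round. A cop can therefore start guarding $Q$ by going to $\gamma(0)$ and advancing along $\gamma$ until he meets that index. We call this an *assignment in $\Delta$*. Our discs will form a decreasing sequence, so the journey to $\gamma(0)$ can be charged to the cop's previous assignment. With this accounting, an assignment in $\Delta$ costs $O(1+\operatorname{diam}\Delta)$ rounds.

**Lemma 4.** *Suppose that the robber is inside a disc $\Delta'$, and that $\partial\Delta'$ is covered by guarded curves, each assigned in a disc containing $\Delta'$. Then he stays inside $\Delta'$ or is caught.*

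*Proof.* Suppose he moves from $u$ to a cell $v$ that meets $\partial\Delta'$. There is a point $x\in\partial\Delta'$ in $v$ with $d_{\Delta'}(u,x)\le1$. Let $x$ lie on the guarded curve $Q$, assigned in $\Delta$. Then $d_\Delta(q,u)$ and $d_\Delta(q,x)$ differ by at most one, so the guard of $Q$ can step to $v$. ∎

A *pen* is a disc whose boundary is divided at three *corners* into three *sides*, each a shortest curve in the disc. Sides of length zero are allowed. The robber is *held* in a pen if he is inside it and each side lies on a guarded curve. At least one cop is then free. Below we tacitly stop as soon as the robber is caught. In particular, this happens if a newly guarded curve meets his cell.

A *chord* is a shortest arc from a corner to another boundary point, with its interior in the interior of the pen.

**Lemma 5.** *Suppose that the robber is held in a pen, and let $Q$ be a chord from the corner $a$. Both parts into which $Q$ cuts the pen are pens with corner $a$, and neither has a larger perimeter. After one assignment, the robber is held in one of them.*

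*Proof.* Let the other corners be $b,c$, and let $Q$ end at $w$. If $w\in bc$, the free cop guards $Q$, and the parts have corners $a,b,w$ and $a,w,c$. Otherwise, say $w\in ab$, and he guards $Q$ followed by $wb$, which is a shortest curve from $a$ to $b$. One part is then bounded by this curve, $bc$ and $ca$, and the other by $Q$ and $aw$. The perimeter does not increase because $Q$ is no longer than either boundary arc from $a$ to $w$. ∎

### 2.3 Two ways of shrinking a pen

All our pens will omit some point of the connected graph $H^*$. So if a pen contains a node, then $H^*$ meets its boundary.

The next lemma starts from the fundamental-cycle separators of Lipton and Tarjan [11] and Thorup [14]. The difficulty is that a triangle together with such a cycle would take five guards.

**Lemma 6.** *Suppose that the robber is held in a pen $\Delta$ of perimeter $\ell$ and depth at most $\lambda$ that contains $m\ge2$ marked nodes. After at most five assignments, he is held in a pen $\Delta'\subset\Delta$ with at most $27m/28$ marked nodes and perimeter at most $3\ell+4\lambda$.*

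*Proof.* The graph $H^*$ cuts $\Delta$ into simply connected pieces. Call the edges of $H^*\cap\Delta$ *segments*. Take a breadth-first tree on the pieces, rooted at the piece containing a corner $a$. Let $Y$ be the union of the segments that this tree does not cross. By planar duality, $Y$ becomes a spanning tree when $\partial\Delta$ is contracted to a point. Thus $Y$ is a forest containing all nodes of $\Delta$, and each component has exactly one point on $\partial\Delta$, its *root*.

Arcs from $a$ that follow the breadth-first tree are shortest and avoid $Y$. By drawing them side by side, we can make finitely many of them disjoint except at $a$. A chord of this kind leaves each component of $Y$ on the same side as its root.

Suppose first that every component has at most $m/2$ marks. List the roots in order along $\partial\Delta$, starting at $a$. Some initial part of the list accounts for between $m/4$ and $3m/4$ marks. We apply Lemma 5 to a chord ending just after that part, and are done.

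Otherwise, one component $Y_0$ has more than $m/2$ marks. Take a lowest segment of $Y_0$ with more than $m/2$ marks below it. Its at most seven child segments have at least $(m-1)/2\ge m/4$ marks below them in total. So one of them, $e$, has between $m/28$ and $m/2$ marks below it.

Draw four arcs from $a$ along the tree, disjoint except at $a$. Two are chords $Q,Q'$ ending just before and just after the root of $Y_0$. The other two end on opposite sides of $e$, and we extend the shorter of them across $e$. By parity, this gives two shortest arcs $A,A'$ from $a$ to a common point $z$. They form a simple closed curve that crosses $Y$ only once, in $e$. Hence the disc $L$ that they bound contains exactly the nodes below $e$. Writing $\mu$ for the number of marks, we have
$$m/28\le\mu(L)\le m/2 .$$

Apply Lemma 5 to $Q$ and then to $Q'$. If the robber ever ends up in the part not containing $Y_0$, we are done. Otherwise he is held in the pen $\Delta_1\supset L$ bounded by $Q$, $Q'$ and a boundary arc of length one. Again by parity, the shorter of $Q,Q'$, extended by that arc, is a shortest curve. Assign the free cop to it. Now $\partial\Delta_1$ consists of two guarded shortest curves from $a$ to a point $b$, and two cops are free.

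Let $B$ be a shortest arc in $\Delta_1$ from $z$ to $b$, meeting $\partial\Delta_1$ only at $b$. We may assume that it meets $L$ only at $z$. Indeed, if its last point on $\partial L$ is $y\in A$, say, we replace its part before $y$ by a curve running alongside $A$ just outside $L$. This does not change the length.

The arcs $A,A',B$ divide $\Delta_1$ into $L$ and two discs $U,U'$, where $U$ borders $A$ and $U'$ borders $A'$. By symmetry, assume $\mu(U')\le\mu(U)$. Assign the two free cops to $A$ and $B$. The simple arc $A\cup B$ cuts $\Delta_1$ into $U$ and $L\cup U'$. Both are pens with corners $a,z,b$, and the robber is held in one of them. We have
$$\mu(U)\le m-\mu(L)\le\frac{27m}{28},\qquad \mu(L\cup U')\le\frac{m+\mu(L)}2\le\frac{3m}4 .$$
Both perimeters are at most $\ell+2\operatorname{diam}\Delta_1\le3\ell+4\lambda$. ∎

**Lemma 7.** *Suppose that the robber is held in a pen $\Delta$ of depth at most $\lambda$ and perimeter $\ell\ge600(\lambda+1)$. After at most two assignments, he is held in a pen $\Delta'\subset\Delta$ of perimeter at most $9\ell/10$.*

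*Proof.* Let the corners be $a,b,c$, with $ab$ a longest side. Choose $p\in ab$ with $|ap|,|pb|\ge\ell/6-1$. For each of the three boundary arcs $ap$, $pb$ and $bc\cup ca$, take the closure of the set of points within distance $\lambda$ of it. These closed sets cover $\Delta$, and each contains its arc. By Sperner's lemma, they have a common point.

Points of $\Delta$ sufficiently near this common point are within distance 4 of each other. Hence there are $p_1\in ap$, $p_2\in pb$ and $q\in bc\cup ca$ at pairwise distances at most $2\lambda+4$. Since $ab$ is shortest, $d_\Delta(p,p_1)\le2\lambda+4$, and so
$$d_\Delta(p,q)\le\kappa:=4\lambda+8 .$$
By symmetry, assume $q\in ca$. Then $|aq|\ge|ap|-\kappa$.

Apply Lemma 5 to a chord from $c$ to $p$, which has length at most $|cq|+\kappa$. The part $pbc$ has perimeter at most $\ell-|ap|+\kappa$. In the part $apc$, distances are the same as in $\Delta$, because an excursion across the chord can be replaced by a portion of the chord. If the robber is there, cut again along a chord from $p$ to $q$, of length at most $\kappa$. The part $apq$ has perimeter at most $\ell-|pb|+\kappa$. Since $2|ca|\le\ell$, the part $pqc$ has perimeter at most
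$$2|cq|+2\kappa\le\ell-2|ap|+4\kappa .$$
All three bounds are at most $5\ell/6+4\kappa+2\le9\ell/10$. ∎

*Proof of Theorem 2.* Assume first that $G$ is bipartite and has an edge $uv$. Two cops go to $u$ and $v$. Remove from the sphere a small open disc centred on the edge dual to $uv$. What remains is a pen of perimeter 2 and depth at most $\operatorname{diam}H$, and these two cops hold the robber in it.

The cops play one stage for each power of two $\delta$, from the least one with $\delta\ge\max(2,\operatorname{diam}H)$ down to $\delta=1$. At the start of stage $\delta$, the pen will have depth at most $11\delta$ and perimeter $O(\delta)$.

For $\delta\ge2$, cover $H$ by $N_H(\delta)$ balls of radius $\delta$, and mark one node on the boundary of the cell of each centre. For $\delta=1$, mark two distinct nodes on the boundary of each cell of $G$, as Lemma 3 allows. The cops then repeat the following steps.

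1. Apply Lemma 7 until the perimeter is less than $7200\delta$.
2. If the pen contains at most one mark, end the stage. Otherwise apply Lemma 6.

Each repetition uses $O(1)$ assignments, all in discs of diameter $O(\delta)$. The number of repetitions is at most logarithmic in the number of marks.

Consider the pen $\Delta$ at the end of a stage $\delta\ge2$. From any point at distance more than $\delta$ from $\partial\Delta$, some marked node can be approached by a curve of length at most $\delta$. Such a curve stays in $\Delta$, so it leads to the only mark in $\Delta$. Any two such points are therefore within distance $2\delta+4$ of each other. It follows that the depth is at most $3\delta+5\le11\delta/2$, as the next stage requires.

At the end of stage 1, no cell of $G$ lies in the interior of the pen, so the robber has been caught. The total number of rounds is
$$O\Big(\log n+\sum_\delta\delta\,\big(1+\log N_H(\delta)\big)\Big)=O(\log n+I(H))=O(I(G)).$$

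For general $G$, let $G'$ be obtained by subdividing every edge once. Then $G'$ is bipartite and $I(G')=O(I(G))$. Simulate two rounds on $G'$ in each round on $G$, letting a simulated cop stay with the robber once he has caught him. Each real cop can end every round at a vertex of $G$ within $G'$-distance one of his simulated counterpart. A simulated capture then gives a real one. ∎

### 2.4 From cops to lions

*Proof of Theorem 1.* Write $I=I(X)$ and $N=N_X$, and assume that $X$ has more than one point. Fix $\theta\in(0,1/2]$ and a small $\tau>0$. Let $Z$ be the set of centres of a covering by $N(\theta\tau)$ balls of radius $\theta\tau$. Join each pair of points of $Z$ at distance at most $(1+2\theta)\tau$ by a geodesic.

We can choose these geodesics so that their union $\Gamma$ is a finite graph. Add them one at a time. If the new one meets the first old one, reroute it along that old one between their first and last common points. Treat the two remaining portions in the same way with the second old geodesic, and so on. The result has only finitely many arcs outside the old graph.

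The graph $\Gamma$ is planar. Following a geodesic of $X$ in steps of length at most $\tau$ shows that $d_\Gamma(z,z')\le2(d(z,z')+\tau)$ for $z,z'\in Z$. For sufficiently small $\eta\le\theta\tau$, subdivide each edge of $\Gamma$, of length $\ell$ say, into at most $(1+\theta)\ell/\eta$ arcs of length at most $\eta$. This gives a connected planar graph $G$ whose vertices include $Z$.

Every vertex of $G$ is within $2\tau/\eta$ steps of $Z$, and $\eta\,d_G(z,z')\le3(d(z,z')+\tau)$ on $Z$. Hence $N_G(11r/\eta)\le N(r)$ for $r\ge\tau$. Also, $G$ is a union of at most $|Z|^2$ paths with at most $3\tau/\eta$ edges each. Hence $N_G(r/\eta)\le|Z|^2(1+3\tau/r)$ for all $r>0$. Using the second bound at radii below $11\tau/\eta$ and the first above, we get
$$\eta\,I(G)\le11I+O\big(\tau+\tau\log N(\theta\tau)\big).$$
Since $I<\infty$, we have $r\log N(r)\to0$ as $r\to0$. So for fixed $\theta$ and all small $\tau$, the right side is at most $12I$. By Theorem 2, four cops win on $G$ within $T/\eta$ rounds, where $T=O(I)$ does not depend on $\theta$ or $\tau$.

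The lions spend time at most $\operatorname{diam}X\le2I$ reaching vertices of $G$, and we then restart the clock. Let $z_i$ be a point of $Z$ nearest to the man at time $i\tau$. Then
$$d_G(z_i,z_{i+1})\le p:=\lceil(1+\theta)(1+2\theta)\tau/\eta\rceil,\qquad \tau\le p\eta\le(1+5\theta)\tau .$$
The lions imagine a robber who walks from $z_i$ to $z_{i+1}$ in rounds $ip+1,\dots,(i+1)p$. They carry out the cops' moves of round $j$ between times $\tau+(j-1)\eta$ and $\tau+j\eta$. This uses no knowledge of the future, since $\tau+ip\eta\ge(i+1)\tau$. A cop who has caught the robber stays with him.

Let $i$ be least with $ip\eta\ge T$. At time $\tau+ip\eta=T+O(\tau)$, some lion is at $z_i$. The man's distance from $z_i$ is then at most
$$\theta\tau+\tau+i(p\eta-\tau)=O(\tau+\theta T).$$

Thus there is a time $T'=O(I)$ such that, for every $\nu\in\mathbb N$, some strategy $S_\nu$ brings a lion within $1/\nu$ of the man by time $T'$. We finish as in [5, Lemma 3], using the axiom of choice. The quadruples of 1-Lipschitz paths $[0,T']\to X$ form a compact space. For a man path $m$, let $S(m)$ be the limit of $S_\nu(m)$ along a fixed non-principal ultrafilter. If two man paths agree up to time $t$, then so do all the responses, and hence their limits. So $S$ is a strategy. By uniform convergence, some lion in $S(m)$ meets $m$ by time $T'$. ∎

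## 3 The Man Surviving any Finite Number of Lions

We now show that neither the hypothesis nor the time bound of Theorem 1 can be improved in terms of covering numbers, however many lions are added.

**Theorem 8.** *Let $F\colon(0,1]\to[1,\infty)$ be non-increasing, and put $I_F=\int_0^1\log F(r)\,dr$. In each case below there is a compact region $R$ such that*

- *the exterior boundary and the boundaries of the lakes are pairwise disjoint simple polygons,*
- *the geodesic diameter is at most 1, and $N_R(r)=O(F(r)/r^2)$ for $0<r\le1$,*

*and the following holds.*

1. *If $I_F=\infty$, then for every $k$ and all starting points of $k$ lions, the man has a starting point and a locally finite winning strategy. The region does not depend on $k$.*
2. *If $I_F<\infty$ and $k\ge1$ is given, then for all starting points of $k$ lions, the man has a starting point and a locally finite strategy that survives for time at least $I_F/(8\log(k+1))-1$.*

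In the second case $I(R)\le I_F+O(1)$, so the time in Theorem 1 has the right order.

The man runs down a tree with more branches at each vertex than there are lions. As in the degree argument of [2], each lion threatens only one branch. We add spokes that join all vertices to the root. They keep the diameter small, but a lion that uses one must commit to a branch too early. At a leaf, the man enters a smaller structure of the same kind. As in Besicovitch's strategy, his steps shrink while their sum diverges.

### 3.1 The region

Put $f_0=0$, $f_i=\log F(2^{-i})$ and $a_i=f_i-f_{i-1}\ge0$ for $i\ge1$. Then
$$\sum_{i\ge1}a_i2^{-i}=\frac12\sum_{i\ge1}f_i2^{-i}\ge\frac{I_F}2 .$$
In the first case, choose integers $b_i\ge2$ tending to infinity so slowly that $\sum a_i2^{-i}/\log b_i=\infty$. In the second case, let $b_i=k+1$. Define
$$s_i=2^{-i-2},\qquad n_i=\lfloor a_i/\log b_i\rfloor,\qquad P_j=\prod_{1\le i\le j}b_i^{n_i}.$$
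Then
$$P_j\le F(2^{-j}),\qquad \sum_i n_is_i\ge\frac14\Big(\sum_i\frac{a_i2^{-i}}{\log b_i}-1\Big).\tag{2}$$
A *level* is an index $i$ with $n_i\ge1$. If there is none, we are in the second case and the claimed time is negative. So assume there is one.

A *block* of level $i$ consists of

- a complete $b_i$-ary tree of height $n_i$ with root $o$ and edges of length $s_i$;
- a *spoke* of length $2s_i$ from $o$ to every other vertex of the tree;
- a loop of length $s_i$ at $o$, called the *ring*.

Every vertex of a plane tree lies on its only face, so the spokes can be drawn without crossings. We draw the ring around everything else. Using polygonal edges, we can fit the drawing into any triangle with a corner at $o$, with all edges shorter than prescribed. Zigzags then give each edge its prescribed length.

Start with one block of the first level. At every leaf of every block, attach a block of the next level, if there is one, with that leaf as its root. Draw it in a small triangle that meets the earlier drawing only at the leaf. Let $\Gamma$ be the closure of the union of all blocks, and let $D_B$ be the closed disc bounded by the ring of a block $B$.

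Removing $B$ and the discs of its child blocks from $D_B$ leaves finitely many *faces of $B$*. Each is an open disc bounded by a finite polygonal walk, with all angles less than $2\pi$. In each face, move the boundary segments inward by a small common distance. They then form a simple polygon, whose interior we make a lake.

The rest of the closed face is a *collar*, consisting of one convex trapezoid on each boundary segment. The *width* of a trapezoid is the largest distance from one of its points to its base segment. We make every width at most the length of the shortest segment bounding the face. Lemma 10 will impose a further upper bound.

Let $R$ be the disc of the first block with all lakes removed. It is compact, and its exterior boundary and the boundaries of its lakes are pairwise disjoint simple polygons. It consists of the collars and the points that lie in infinitely many discs $D_B$. The latter points belong to $\Gamma$.

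**Lemma 9.** *The region $R$ has geodesic diameter at most 1, and $N_R(r)=O(F(r)/r^2)$ for $0<r\le1$.*

*Proof.* Let $B$ have level $i$. Its leaves are within distance $2s_i$ of its root, and the collars of its faces are within $4s_i$. The lengths $s_i$ at least halve from level to level. Hence all of $R\cap D_B$ is within $4s_i=2^{-i}$ of the root. This gives the diameter bound.

Let $2^{-j-1}\le r<2^{-j}$. The first level above $j$, if it exists, has $P_j$ blocks. For each of them, one ball of radius $r$ covers $R\cap D_B$. The rest of $R$ consists of trapezoids based on $O(P_j)$ edges, each of length at most 1, with at most two trapezoids on each segment.

The trapezoids of width at most $r/2$ are covered by $O(P_j/r)$ balls centred along these edges. Any other trapezoid has a base of length $\ell>r/2$ and diameter at most $3\ell$. Being convex, it is covered by $O(\ell^2/r^2)$ geodesic balls. Since $\sum\ell^2\le\sum\ell=O(P_j)$, the total is $O(P_j/r^2)$. By (2), $P_j\le F(r)$. ∎

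In particular, $(R,d)$ is a compact planar geodesic space. Next we show that thin collars give the lions no significant shortcuts.

**Lemma 10.** *Let $B$ be a block of level $i$, and put $s=s_i$ and $\varepsilon=s/(12n_i)$. If all trapezoids in $D_B$ have sufficiently small width, then the following hold for every non-leaf vertex $v$ of the tree of $B$.*

1. *Every child $c$ of $v$ satisfies $d(v,c)\ge s-\varepsilon$.*
2. *If two paths in $R$ of length at most $3s/2$ start at different children of $v$ and end at the same point, then one of them comes within geodesic distance $\varepsilon$ of $v$.*

*Proof.* Otherwise, one of the statements fails for fixed vertices along a sequence of regions in which the widths in $D_B$ tend to zero uniformly. Stop each offending path when it first reaches the ring of $B$. By the Arzelà–Ascoli theorem, a subsequence of these paths converges to paths in $\Gamma\cap D_B$ that satisfy the same length bounds.

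For the first statement, the limit is a path of length at most $s-\varepsilon$ from $c$ to $v$ or to the ring. This is impossible, since it must traverse a whole tree edge or spoke of $B$.

For the second statement, note that near $v$ the set $\Gamma\cap D_B$ consists of finitely many straight segments ending at $v$. So there is a fixed Euclidean neighbourhood of $v$ whose points in $R\cap D_B$ are within geodesic distance $\varepsilon$ of $v$, once the widths are small. The two limit paths therefore avoid $v$.

The *branch* of a child $c$ consists of its subtree, the spokes of that subtree, the edge from $c$ to $v$, and everything attached at the leaves of the subtree, with $v$ and $o$ removed. A path in $\Gamma$ from $c$ that avoids $v$ can leave this branch only by traversing a whole spoke, which has length $2s$. So each limit path stays in its branch. Branches avoid the ring, so the paths far out in the sequence were not stopped. The two limit paths thus have a common endpoint, although their branches are disjoint. ∎

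Each block has only finitely many ancestors. We can therefore choose the widths so that the conclusions of Lemma 10 hold for all blocks at once.

### 3.2 The man's strategy

The man runs down the trees at unit speed and makes decisions only at their vertices. With $s$ and $\varepsilon$ as in Lemma 10, he maintains the following.

**Invariant 11.** *When the man is at a vertex $v$ at depth $t$ in the tree of his current block, every lion is at distance at least $g_t:=s/2-3t\varepsilon$ from $v$.*

Note that $s/4\le g_t\le s/2$ for $0\le t\le n_i$.

*Proof of Theorem 8.* Choose the first level $i_0$ such that $b_i>k$ for all $i\ge i_0$, and take any block of that level. A lion cannot be within distance $s/2$ of two children of its root. Indeed, by Lemma 10, one of the two shortest paths would come within $\varepsilon$ of the root, and so have length at least $s-2\varepsilon>s/2$. Hence some child of the root satisfies Invariant 11. The man starts there.

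Suppose that the invariant holds at a non-leaf vertex $v$ at depth $t$. Say that a lion at the point $l$ *threatens* a child $c$ of $v$ if
$$d(l,c)<s+g_t-3\varepsilon .$$
No lion threatens two children. If it did, then by Lemma 10 a shortest path from one of them, $c$, to $l$ would contain a point $x$ with $d(x,v)\le\varepsilon$. This would give
$$d(l,c)=d(l,x)+d(x,c)\ge(g_t-\varepsilon)+(s-2\varepsilon),$$
a contradiction.

There are more children than lions, so some child $c$ is not threatened. The man runs to $c$ along the tree edge, which takes time $s$. At time $\tau$ into this run, he is within $s-\tau$ of $c$, while every lion is at distance at least $s+g_{t+1}-\tau$ from $c$. So all lions stay at distance at least $g_{t+1}>0$ from him, and the invariant holds when he arrives.

At a leaf, every lion is at distance at least $s_i/4$. This is at least $s_{i'}/2$ for the next level $i'$, so the invariant holds at the root of the attached block, and the man continues there.

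He commits to a whole edge at a time, so the strategy is locally finite. He survives for time at least
$$\sum_{i\ge i_0}n_is_i-s_{i_0}.$$
By (2), this is infinite in the first case. In the second case $i_0$ is the first level, and the time is at least $I_F/(8\log(k+1))-3/8$. Lemma 9 gives the remaining assertions. ∎

## 4 Concluding Remarks

The hypothesis of Theorem 1 holds whenever $N_R(r)$ is bounded by a polynomial in $1/r$. This includes the Sierpiński carpet and a disc with any family of disjoint open circular lakes. In both, geodesic and Euclidean distances are comparable, although the total boundary length may be infinite.

It also holds under the assumption proposed in [1]. Suppose that the exterior boundary and the boundaries of the lakes are disjoint simple closed curves of total length $L<\infty$, and let $r\le L$. Greedily choose $O(L/r)$ vertical lines so that each open slab between consecutive lines has width at most $r$ and contains lakes of total boundary length at most $r$. For each line, take its intersection with $R$, the exterior boundary, and the boundaries of the lakes that it meets or touches. These form a continuum of length at most $2L$, which is traced by a path of length at most $4L$. Every point of $R$ reaches one of these continua within distance $2r$, by going horizontally and walking around the lakes in its slab. Hence $N_R(r)=O(L^2/r^2)$. The fourth lion is essential to our proof, so we do not settle the question of [1] for three lions.

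Our threshold concerns the worst region with a given covering bound. It does not classify individual spaces: a compact tree can have an infinite entropy integral, although one lion wins there. It would be interesting to know which compact planar geodesic spaces allow the man to escape every finite set of lions, and whether the same threshold holds on surfaces of higher genus.
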